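\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\hc}{\widehat c}
\newcommand{\fq}{\mathfrak q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\operatorname{Id}}
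\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Serial Dependence for Ridge-Regularized Hotelling Change-Point Tests in Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far a ridge-regularized Hotelling test can exploit the low-variance directions of a functional time series whose long-run covariance is unknown. The errors are Gaussian with covariance eigenvalues at most $j^{-\alpha}$, and $\kappa\in[1,\infty]$ bounds the ratio of variance to long-run variance over all directions. For finite-order dependence, we obtain the minimax detection boundary for a mean change, up to constants, at every ridge $\rho$ and every $\kappa$. The known-covariance rate is attainable exactly when $n\gtrsim\rho^{-1/\alpha}\min(\kappa,1/\rho)^{\gamma}$, where $\gamma=1/2-(\alpha+2)/\{4\alpha(\alpha+1)\}$. Serial dependence therefore has a polynomial cost, already for moving averages of order one. Estimating the ridge inverse requires the larger exponent $1/2$, and so does every split-sample test that uses one bandwidth, however it aggregates ridges. The optimal test debiases the ridge statistic with bandwidths that depend on the direction. It attains the known-covariance rate in a range where the ridge inverse cannot be estimated within any constant factor. A single version adapts to $\alpha$, $\kappa$ and $\rho$ and covers geometrically decaying dependence, at a logarithmic cost.
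\end{abstract}

\section{Introduction}

A functional time series is a sequence of dependent curves, such as annual temperature profiles or daily price paths; see \citet{HK12}. A basic question about such a sequence is whether its mean stays constant. \citet{BGHK09} tested this hypothesis with a few principal components, and \citet{HK10} developed a theory of weak dependence for curves. \citet{ARS18} dispensed with dimension reduction, and \citet{KDW25} treated many changes at many scales. Fully functional procedures of this kind measure a change in the norm of the ambient space. They take no advantage of the fact that the noise in a curve is very small in most directions.

Ridge-regularized Hotelling statistics are designed to use those directions. They were developed for high-dimensional means by \citet{Chen11} and \citet{Li20}, and for high-dimensional change points by \citet{LX26} and \citet{ZZF26}. For functional time series, \citet{KRW26} weight the CUSUM by a regularized inverse of the long-run covariance $\Omega$, with the leading eigenvalue as ridge. \citet{ZF26} estimate $\Omega$ by differencing and combine a grid of ridges. Their local-power formula shows that a jump $\delta$ enters the mean of the statistic through the ridge signal energy $\ip{\delta}{(\Omega+\rho\Id)^{-1}\delta}$. For jumps in low-variance or null directions of $\Omega$, the formula favors very small ridges. Their theory, however, keeps the ridge bounded away from zero. It leaves open how much of this gain is available when $\Omega$ must be learned from the same series.

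Existing optimality results do not settle the question. For independent kernel embeddings, \citet{HBM08} used a regularized Hotelling statistic for change points, and \citet{HSL24} proved minimax optimality of regularized two-sample tests. \citet{RL25} studied optimal shrinkage for Hotelling's statistic with independent vectors. \citet{LGS21} treated temporal dependence, but with separation measured in the Euclidean norm. In none of these problems does a test need to find the directions in which a long-run covariance is small.

Finding those directions is the central difficulty here. A nonnegative estimator of $\Omega$ with bandwidth $\ell$ has about $n/\ell$ degrees of freedom. It also picks up a bias of order $\ell^{-2}$ times the ordinary covariance $\Gamma$. This bias is negligible in operator norm, but it dominates in directions where $\Omega$ is much smaller than $\Gamma$. Standard weak-dependence conditions do not exclude such directions. We measure the effect by the smallest $\kappa\ge1$ with $\Gamma\preceq\kappa\Omega$. Independent errors have $\kappa=1$, whereas the assumptions of \citet{ARS18} and \citet{ZF26} allow $\kappa=\infty$.

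We establish four results for Gaussian errors whose covariance eigenvalues are at most $j^{-\alpha}$. Write $\kappa_\rho=\min(\kappa,1/\rho)$. First, we find the minimax detection boundary for every ridge and every $\kappa$. It agrees with the known-covariance rate if and only if
\begin{equation}
 n\gtrsim n_{\rm test}:=\rho^{-1/\alpha}\kappa_\rho^{\gamma},
 \qquad
 \gamma=\frac12-\frac{\alpha+2}{4\alpha(\alpha+1)}.
 \label{eq:ntest}
\end{equation}
Second, the ridge inverse can be estimated in relative error only when
\begin{equation}
 n\gtrsim n_{\rm est}:=\rho^{-1/\alpha}\kappa_\rho^{1/2},
 \label{eq:nest}
\end{equation}
and split-sample tests with a single bandwidth have the same threshold. Since $\gamma<1/2$, the usual strategy of estimating $\Omega$ and then inverting it loses a polynomial factor. For curves as regular as Brownian motion, $\alpha=2$ and $\gamma=1/3$. Third, we construct a debiased ridge weight that attains the boundary. Fourth, we give one test that is optimal up to logarithms without knowledge of $\alpha$, $\kappa$ or $\rho$.

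Several ingredients are borrowed. Differencing to remove the mean follows \citet{WZ07} and \citet{Chan22}, and our unbiased block estimators are of the flat-top type of \citet{PR95}. The one-step correction and its degrees-of-freedom factor come from debiased regression \citep{ZZ14,JM14,BZ22}, and we analyze them with the Stein formula of \citet{BZ21}. The lower bounds use the second-moment method \citep{IS03}, including calculations akin to those for dense regression \citep{ITV10} and negative spikes \citep{PWBM18}. To our knowledge, the boundary, the direction-dependent debiasing and the three-block least favorable model are new.

Section~\ref{sec:method} describes the model and the test. Section~\ref{sec:theory} states the main results, Section~\ref{sec:adapt} treats adaptation and dependence of infinite order, and Section~\ref{sec:conclusion} discusses limitations. The appendices contain the auxiliary lemmas and the proofs.

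\section{Model and methodology}
\label{sec:method}

Let $\cH=L^2[0,1]$. For an operator $A$, write $A[x]=\ip{x}{Ax}$ and $A+t=A+t\Id$, and let $\lambda_j(A)$ be the $j$th largest eigenvalue. The symbol $\preceq$ denotes the Loewner order, and $(x\otimes y)z=\ip yzx$. Besides the operator and Hilbert--Schmidt norms, we use the Schatten norm $\norm A_4=\norm{A^*A}_{\HS}^{1/2}$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the parameters $\alpha,m,\epsilon,\eta$ introduced below. In particular, they do not depend on $n$, $\rho$ or $\kappa$.

The observations are
\begin{equation}
 X_i=\mu+\delta\,\ind(i>\tau)+e_i,\qquad 1\le i\le n,
 \qquad \epsilon n\le\tau\le(1-\epsilon)n,
 \label{eq:model}
\end{equation}
where $\epsilon\in(0,1/2)$ is fixed and $\mu,\delta,\tau$ are unknown. The errors are centered and stationary, with
\[
 \cC_u=\E(e_u\otimes e_0),\qquad \Gamma=\cC_0,\qquad
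 \Omega=\sum_{u\in\mathbb Z}\cC_u .
\]
We test $H_0:\delta=0$ with error probabilities at most $\eta\in(0,1/2)$. As in \citet{ZF26}, a change is measured by its ridge signal energy
\begin{equation}
 \fq_\rho(\delta)=\ip{\delta}{(\Omega+\rho)^{-1}\delta}
 =\max_{a\ne0}\frac{\ip a\delta^2}{\Omega[a]+\rho\norm a^2},
 \qquad 0<\rho\le1 .
 \label{eq:energy}
\end{equation}
As $\rho\downarrow0$, $\rho\fq_\rho(\delta)$ decreases to the squared norm of the component of $\delta$ in $\ker\Omega$. The construction in this section uses a dependence order $m\ge1$ and a decay exponent $\alpha>1$. Section~\ref{sec:adapt} removes the need to know them.

\subsection{Tuning parameters}

Put
\[
 \zeta=\frac{4(\alpha+1)}{(\alpha+2)(2\alpha+1)}=\frac1{1+\alpha\gamma}
 \in\Big(\frac2{\alpha+2},1\Big).
\]
The procedure has two real tuning parameters $1\le J\le D$. They determine
\[
 K=J(D/J)^{(2\alpha+1)/(2\alpha+2)},\qquad N=J(D/J)^{1/\zeta},\qquad
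 \rho_K=K^{-\alpha},\qquad \rho_D=D^{-\alpha}.
\]
Here $\rho_D$ is the target ridge, $\rho_K$ is a larger pilot ridge, and $N$ is the order of the number of curves used for training. Direct calculation gives
\begin{equation}
 J\le K\le D\le N,\qquad JD\le K^2,\qquad
 (K/N)^2=\rho_KJ^\alpha,\qquad K^{\alpha+1}=J^{1/2}D^{\alpha+1/2}.
 \label{eq:relations}
\end{equation}

\subsection{Difference-based block covariances}
\label{sec:blocks}

A filter is a finitely supported real sequence $f$. We write $e(f)=\sum_tf_te_t$ and $(\nabla f)_t=f_t-f_{t-1}$. Translate two filters $f,f'$ jointly so that they are supported in $\{1,\ldots,\ell\}$. One \emph{draw} occupies the indices $s+1,\ldots,s+2(\ell+m)$ and returns
\[
 U=\frac1{\sqrt2}\sum_tf_t(X_{s+t}-X_{s+t+\ell+m}),\qquad
 V=\frac1{\sqrt2}\sum_tf'_t(X_{s+t}-X_{s+t+\ell+m}).
\]
Let $\widehat C(f,f';k)$ be the average of $U\otimes V$ over $H_k=\lceil C_0k\rceil$ consecutive draws, where $C_0\ge1$ is a large constant. For $m$-dependent Gaussian errors, draws made before the change are independent copies of $(e(f),e(f'))$.

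For an integer $L\ge m$, let $\phi_L(t)$ be proportional to $(1-|t|/L)_+$, with $\norm{\phi_L}=1$. Put
\[
 s_L=\sum_t\phi_L(t),\qquad \psi_L(t)=s_L^{-1}\min\{1,(3-|t|/L)_+\}.
\]
For $1\le k\le N$, define the bandwidth $L(k)=\lceil3m^2N/k\rceil$ and the filters
\[
 f_k=\phi_{L(k)}+\frac kN\ind_{\{L(k)+m\}},\qquad
 \varpi_k(u)=
 \begin{cases}
 (k/N)^2,&u=0,\\
 -\frac12\norm{\phi_{L(k)}(\cdot+u)-\phi_{L(k)}}^2,&0<|u|\le m,
 \end{cases}
\]
with $\varpi_k(u)=0$ for $|u|>m$. Lemma~\ref{lem:filters} shows that $e(f_k)$ has covariance
\[
 \Sigma_k=\Omega+\Delta_k,\qquad \Delta_k=\sum_u\varpi_k(u)\cC_u ,
\]
and that the bias $\Delta_k$ is comparable with $(k/N)^2\Gamma$. It also shows that the pair $(\phi_L,\psi_L)$ estimates $\Omega$ without bias. The latter estimate need not be nonnegative, and we never invert it.

\subsection{The debiased ridge weight}

Let $G=\lfloor\log_2(D/K)\rfloor$ and $k_g=2^gK$ for $0\le g\le G$.

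\begin{algorithm}[Debiasing with direction-dependent bandwidths]
\label{alg}
Use five consecutive disjoint stretches at the beginning of the sample.
\begin{enumerate}
\item From the first two stretches, compute $\widehat\Gamma=\widehat C(\ind_{\{0\}},\ind_{\{0\}};D)$ and $\widehat\Sigma_K=\widehat C(f_K,f_K;K)$. Put
\[
 P=\rho_K^{1/2}(\widehat\Sigma_K+\rho_K)^{-1/2}.
\]
\item Let $\Pi_0,\ldots,\Pi_G$ be the spectral projections of $J^\alpha P\widehat\Gamma P$ for the sets $(1/4,\infty)$ when $g=0$, $(4^{-g-1},4^{-g}]$ when $0<g<G$, and $[0,4^{-G}]$ when $g=G$. If $G=0$, take $\Pi_0=\Id$. Put $A_g=\Pi_gP$.
\item From the third stretch, compute
\[
 \widehat\Sigma_D=\widehat C(f_D,f_D;D),\qquad
 \hR=(\widehat\Sigma_D+\rho_D)^{-1},\qquad
 \hc=1-\frac{\tr(\widehat\Sigma_D\hR)}{H_D}\in[0,1].
\]
\item From the fourth stretch, compute $\widehat\Omega_g=\widehat C(\phi_{L(k_g)},\psi_{L(k_g)};k_g)$ for all $g<G$, reusing the stretch for each $g$. From the fifth, compute $\widehat\Delta=\widehat C\big(\frac ND\varpi_D,\frac DN\ind_{\{0\}};D\big)$.
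\item Put $\cL_g=A_g(\Id-\hc\,\widehat\Omega_g\hR)$ for $g<G$ and $\cL_G=A_G\widehat\Delta\hR$. Return
\begin{equation}
 Q=\rho_D\hR+\sum_{g=0}^G\cL_g^*\cL_g .
 \label{eq:Q}
\end{equation}
\end{enumerate}
\end{algorithm}

The five stretches have total length at most $CN$. We call $(J,D)$ \emph{feasible} if they fit into the first $\epsilon n/2$ observations.

The first term in \eqref{eq:Q} is an ordinary ridge weight. It misses the directions in which $\Delta_D$ is much larger than $\Omega+\rho_D$. The pilot $P$ locates these directions, but only to the accuracy $\rho_K$. The projections $\Pi_g$ sort them by their ordinary variance, and each group is corrected at the bandwidth suited to it. The corrections are noisy. They are affordable because the noisiest groups have the smallest rank.

\subsection{Test statistic and calibration}
\label{sec:test}

Let $R=\lceil\log_2(1/\eta)\rceil$ and $L_0=\lfloor\epsilon n/(20R)\rfloor$. Place $2R$ translates of $\phi_{L_0}$ in $(\epsilon n/2,\epsilon n]$ and another $2R$ in $((1-\epsilon)n,n]$, leaving $m$ unused indices between neighbors. Let $Y_r$ be $2^{-1/2}$ times the difference between the $r$th late and the $r$th early weighted sum of the $X_i$. We reject $H_0$ when
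\begin{equation}
 T_n=\min_{1\le r\le R}\ip{Y_{2r-1}}{QY_{2r}}>\rho_D .
 \label{eq:test}
\end{equation}
Under $H_0$, the $Y_r$ are independent, symmetric and independent of $Q$. Hence
\begin{equation}
 \Pp(T_n>0)\le2^{-R}\le\eta
 \label{eq:level}
\end{equation}
for all strictly stationary $m$-dependent errors, Gaussian or not.

\section{Main theoretical results}
\label{sec:theory}

The results are uniform over the error laws described by two assumptions.

\begin{assumption}[Dependence and spectral decay]
\label{ass:dep}
The errors are centered, stationary, Gaussian and $m$-dependent, and $\lambda_j(\Gamma)\le j^{-\alpha}$ for all $j\ge1$.
\end{assumption}

\begin{assumption}[Variance ratio]
\label{ass:kappa}
For some $\kappa\in[1,\infty]$, $\Gamma\preceq\kappa\Omega$. The value $\kappa=\infty$ imposes no condition.
\end{assumption}

No knowledge of the eigenfunctions is assumed, and there is no condition on eigenvalue gaps. The constant one in the eigenvalue bound fixes the unit of measurement.

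\subsection{The minimax detection boundary}

Let $\mathfrak s_n(\rho,\kappa)$ be the infimum of all $s$ for which some test has the following property. Uniformly over \eqref{eq:model} and Assumptions~\ref{ass:dep}--\ref{ass:kappa}, its size is at most $\eta$, and its power is at least $1-\eta$ whenever $n\fq_\rho(\delta)\ge s$. Define
\begin{equation}
 \begin{gathered}
 d=\rho^{-1/\alpha},\qquad
 J_n=\{1\vee(\kappa\rho)^{-1/\alpha}\}\wedge n,\\
 K_n=J_n(n/J_n)^{2/(\alpha+2)},\qquad D_n=J_n(n/J_n)^{\zeta}.
 \end{gathered}
 \label{eq:dims}
\end{equation}
The quadruple $(J_n,K_n,D_n,n)$ satisfies \eqref{eq:relations}, and $J_n\le d$.

\begin{theorem}[Minimax boundary]
\label{thm:minimax}
There is $n_0=n_0(\alpha,m,\epsilon,\eta)$ such that, for all $n\ge n_0$, $\rho\in(0,1]$ and $\kappa\in[1,\infty]$,
\begin{equation}
 \mathfrak s_n(\rho,\kappa)\asymp\rho^{-1}(d\wedge D_n)^{1/2-\alpha}
 =\sqrt d\,\Big(1\vee\frac d{D_n}\Big)^{\alpha-1/2}.
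 \label{eq:boundary}
\end{equation}
The test \eqref{eq:test} attains the upper bound with $J\asymp J_n$ and $D\asymp d\wedge D_n$. The lower bound holds already for moving averages of order one.
\end{theorem}

When $\lambda_j(\Omega)\asymp j^{-\alpha}$, the quantity $\sqrt d$ is the order of the null standard deviation of the population ridge statistic. The proof shows that this rate cannot be improved even for independent errors with known covariance. We therefore call it the oracle rate. The second factor in \eqref{eq:boundary} is the price of not knowing the error law.

\begin{corollary}[Critical sample size]
\label{cor:critical}
Let $n\to\infty$, with $\rho$ and $\kappa$ depending on $n$ in any way. Then $\mathfrak s_n(\rho,\kappa)=O(\sqrt d)$ if and only if $n_{\rm test}=O(n)$, where $n_{\rm test}$ is defined in \eqref{eq:ntest}.
\end{corollary}

For bounded $\kappa$, the oracle rate persists down to $\rho\asymp n^{-\alpha}$. For $\kappa=\infty$, it persists only down to $\rho\asymp n^{-\alpha\zeta}$. Every unbounded $\kappa$ has a cost, so the loss is not confined to singular long-run covariances.

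The upper bound rests on the following property of the weight.

\begin{theorem}[Signal retention and noise level]
\label{thm:weight}
Suppose Assumption~\ref{ass:dep} holds, $C_0$ is large enough and $(J,D)$ is feasible. Fix $\theta,a\in\cH$ with
\begin{equation}
 \norm a\le1,\qquad \Omega[a]\le\rho_D,\qquad \Gamma[a]\le J^{-\alpha}.
 \label{eq:admissible}
\end{equation}
Then, with probability at least $1-\eta/2$,
\begin{equation}
 \ip a\theta^2\le C\,Q[\theta],\qquad
 \norm{\Sigma_K^{1/2}Q\Sigma_K^{1/2}}_{\HS}\le C\rho_D\sqrt D .
 \label{eq:weight}
\end{equation}
\end{theorem}

For $J=1$, the first inequality gives $Q[\theta]\gtrsim\rho_D\fq_{\rho_D}(\theta)$. Thus $Q$ has the signal and the noise level of the population weight $\rho_D(\Omega+\rho_D)^{-1}$. The exceptional event is allowed to depend on $\theta$. A test needs no more than this, and it is the reason why testing is easier than estimation.

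\subsection{Limits of the plug-in approach}

Call a test \emph{single-bandwidth} if it depends on the data only through $Y_1,\ldots,Y_{2R}$ and a deterministic number of draws of one deterministic filter from the first $\epsilon n/2$ observations. The filter may have any bandwidth, taper or difference scheme. The test may apply any ridges or spectral transformations to the resulting covariance estimate, and may select or combine them in any way. Let $\mathfrak s_n^{(1)}(\rho,\kappa)$ be the analogue of $\mathfrak s_n(\rho,\kappa)$ for these tests.

\begin{theorem}[Single-bandwidth boundary]
\label{thm:single}
For all $n\ge n_0$, $\rho\in(0,1]$ and $\kappa\in[1,\infty]$,
\[
 \mathfrak s^{(1)}_n(\rho,\kappa)\asymp\rho^{-1}(d\wedge K_n)^{1/2-\alpha},
\]
and an ordinary ridge weight attains this rate. In particular, $\mathfrak s_n^{(1)}(\rho,\kappa)=O(\sqrt d)$ if and only if $n_{\rm est}=O(n)$.
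\end{theorem}

Theorem~\ref{thm:single} concerns split samples and nonoverlapping blocks. It does not literally cover the overlapping full-sample estimator of \citet{ZF26}. The next result applies to all estimators. Say that an operator $\widetilde{\mathcal R}$ is \emph{$\Lambda$-accurate} if
\[
 \Lambda^{-1}(\Omega+\rho)^{-1}\preceq\widetilde{\mathcal R}\preceq\Lambda(\Omega+\rho)^{-1}.
\]

\begin{theorem}[Estimability of the ridge inverse]
\label{thm:estimation}
Fix $\Lambda>1$ and let $n\to\infty$, with $\rho$ and $\kappa$ depending on $n$.
\begin{enumerate}
\item[(a)] If $n/n_{\rm est}\to\infty$, some estimator is $\Lambda$-accurate with probability tending to one, uniformly over \eqref{eq:model} and Assumptions~\ref{ass:dep}--\ref{ass:kappa}.
\item[(b)] If $n/n_{\rm est}\to0$, the worst-case probability of being $\Lambda$-accurate tends to zero for every estimator, even if $\mu=\delta=0$ is known.
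\end{enumerate}
\end{theorem}

Consequently, when $n_{\rm test}\lesssim n\ll n_{\rm est}$, the oracle rate is attainable although the oracle weight cannot be estimated within any constant factor. Table~\ref{tab} compares the rates for $\alpha=2$.

\begin{table}[ht]
\centering
\caption{Orders of magnitude for $\alpha=2$.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & Smallest ridge with & Boundary for $n\rho\fq_\rho(\delta)$\\
 & the oracle rate & below that ridge\\
\midrule
Bounded $\kappa$, all tests & $n^{-2}$ & $n^{-3/2}$\\
$\kappa=\infty$, all tests & $n^{-6/5}$ & $n^{-9/10}$\\
$\kappa=\infty$, single-bandwidth tests & $n^{-1}$ & $n^{-3/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Adaptation and dependence of infinite order}
\label{sec:adapt}

Consider now Gaussian linear processes
\begin{equation}
 e_t=\sum_{u\ge0}\Theta_u\varepsilon_{t-u},\qquad
 \norm{\Theta_u}_{\HS}\le B\exp(-u/B),\qquad \lambda_j(\Gamma)\le j^{-\alpha},
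 \label{eq:linear}
\end{equation}
where $\Theta_u:\ell^2\to\cH$ and the $\varepsilon_t$ are independent sequences of independent standard normal variables. This class includes causal Gaussian functional ARMA processes with the stated eigenvalue decay.

\begin{theorem}[Adaptive detection]
\label{thm:adaptive}
Fix $1<\alpha_0<\alpha_1$. There are a sequence of tests and a constant $C$, depending only on $\alpha_0,\alpha_1,\epsilon,\eta$, with the following property. For every $B$ and all large $n$, uniformly over \eqref{eq:model} and \eqref{eq:linear} with $\alpha\in[\alpha_0,\alpha_1]$, the size is at most $\eta$. The power is at least $1-\eta$ whenever
\[
 n\fq_\rho(\delta)\ge(\log n)^C\rho^{-1}(d\wedge D_n)^{1/2-\alpha}
\]
for some $\rho\in(0,1]$ and some $\kappa$ satisfying Assumption~\ref{ass:kappa}.
\end{theorem}

The least favorable laws for Theorem~\ref{thm:minimax} satisfy \eqref{eq:linear} with $B=2$. The adaptive test is therefore optimal up to the logarithmic factor, simultaneously in $\alpha$, $\kappa$ and $\rho$. On the polynomial scale, geometrically decaying dependence is no harder than dependence of order one.

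\section{Conclusion}
\label{sec:conclusion}

Serial dependence limits the gain that a small ridge can deliver, and the limit is given by \eqref{eq:boundary}. Within the split-sample framework, aggregating ridges at one bandwidth does not reach this limit. Letting the bandwidth depend on the direction, together with a debiasing step, does reach it.

The power results assume Gaussian errors, fully observed curves and one change away from the ends of the sample. The lower bounds automatically apply to larger classes of errors. We do not know the boundary when the dependence decays only polynomially. The test \eqref{eq:test} was chosen for a transparent proof, and we have neither optimized its constants nor studied it numerically. For practical use, it would be natural to insert the weight \eqref{eq:Q} into a cross-fitted CUSUM scan.

\appendix

\section{Auxiliary results for the main theorems}
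\label{app:aux}

The lemmas below are proved in Appendix~\ref{app:auxproofs}. Assumption~\ref{ass:dep} is in force in the first subsection.

\subsection{Block covariances and the ridge inverse}

\begin{lemma}[Filters]
\label{lem:filters}
For $L\ge m$,
\[
 L\le s_L^2\le\tfrac32L,\qquad \E\{e(\phi_L)\otimes e(\psi_L)\}=\Omega,
\]
and the covariances of $e(\phi_L)$ and $e(\psi_L)$ are at most $6\Omega+3m^3L^{-2}\Gamma$. For $1\le k\le N$, $\Cov e(f_k)=\Sigma_k$ and
\begin{equation}
 \tfrac23(k/N)^2\Gamma\preceq\Delta_k\preceq\tfrac43(k/N)^2\Gamma .
 \label{eq:Delta}
\end{equation}
In particular, $\Omega\preceq\Sigma_k\preceq2\Sigma_{k'}\preceq C\Gamma$ for $k\le k'\le N$. The estimator $\widehat\Omega_g$ has mean $\Omega$, and its two factors have covariances at most $C\Sigma_{k_g}$. The estimator $\widehat\Delta$ has mean $\Delta_D$, and its two factors have covariances at most $C\Delta_D$.
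\end{lemma}

\begin{lemma}[Relative concentration]
\label{lem:KL}
Let $0\preceq\Sigma\preceq C\Gamma$, $k\ge1$ and $t\ge k^{-\alpha}/2$. Then $\tr\{\Sigma(\Sigma+t)^{-1}\}\lesssim k$. Let $\widehat\Sigma$ be the uncentered sample covariance of $H\ge k$ independent $N(0,\Sigma)$ vectors. For $1\le x\le H$, with probability at least $1-\exp(-x)$,
\[
 \norm{(\Sigma+t)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+t)^{-1/2}}_{\op}
 \lesssim\{(k+x)/H\}^{1/2}.
\]
For $H\ge C_0k$ with $C_0$ large, the left side is therefore at most $1/2$ with probability at least $1-\exp(-cH)$.
\end{lemma}

\begin{lemma}[Errors of sample cross-covariances]
\label{lem:cross}
Let $(U_b,V_b)$, $b\le H$, be independent copies of a centered Gaussian pair whose marginal covariances are at most $S$. Put $\Xi=H^{-1}\sum_bU_b\otimes V_b-\E(U_1\otimes V_1)$. Then
\begin{equation}
 \E\ip x{\Xi y}^2\le2S[x]S[y]/H .
 \label{eq:bilinear}
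\end{equation}
Suppose $\norm{ASA^*}_{\op}\le\beta_1$, $\tr(ASA^*)\le\beta_1r$, $\norm{B^*SB}_{\op}\le\beta_2$ and $\tr(B^*SB)\le\beta_2D$, where $r\le H\wedge D$. Then
\begin{equation}
 \E\norm{A\Xi B}_4^4\le C\beta_1^2\beta_2^2\,rD^2/H^2 .
 \label{eq:S4}
\end{equation}
\end{lemma}

\begin{lemma}[Degrees-of-freedom correction]
\label{lem:stein}
For fixed $x,\theta\in\cH$,
\[
 \E\ip{x}{(\widehat\Sigma_D-\hc\,\Sigma_D)\hR\theta}^2
 \lesssim D^{-1}\,\Sigma_D[x]\;(\Sigma_D+\rho_D)^{-1}[\theta].
\]
\end{lemma}

Put $r_g=J4^{g/\alpha}$ and $t_0=r_G^{-\alpha}/2$. Since $2^g\le D/K\le K/J$ by \eqref{eq:relations},
\begin{equation}
 r_g\le k_g\le D,\qquad 0\le g\le G .
 \label{eq:rk}
\end{equation}
Consider the inequalities
\begin{equation}
 \tfrac13(\Sigma+t)\preceq\widehat\Sigma+t\preceq2(\Sigma+t).
 \label{eq:good}
\end{equation}
Let $\cE_1$ be the event that they hold for $(\Gamma,\widehat\Gamma,t_0)$ and for $(\Sigma_K,\widehat\Sigma_K,\rho_K)$. Let $\cE_2$ be the event that they hold for $(\Sigma_D,\widehat\Sigma_D,\rho_D)$. By Lemma~\ref{lem:KL} and \eqref{eq:rk}, we may choose $C_0$ so that $\Pp(\cE_1\cap\cE_2)\ge1-\eta/4$.

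\begin{lemma}[Geometry of the groups]
\label{lem:groups}
On $\cE_1$, we have $\norm{P\Sigma_KP}_{\op}\le3\rho_K$ and
\begin{align*}
 \norm{A_g\Sigma_{k_g}A_g^*}_{\op}&\lesssim\rho_K,&
 \operatorname{rank}A_g&\lesssim r_g\qquad(g<G),\\
 \norm{A_G\Delta_DA_G^*}_{\op}&\lesssim\rho_K,&
 \tr(A_G\Delta_DA_G^*)&\lesssim\rho_Kr_G .
\end{align*}
Moreover, $\norm{P^{-1}a}\lesssim1$ whenever $\norm a\le1$, $\Omega[a]\le\rho_K$ and $\Gamma[a]\le J^{-\alpha}$.
\end{lemma}

\subsection{Tools for the lower bounds}
\label{app:tools}

We call the case $\kappa<2$, $J_n<n$ \emph{exceptional}. In this case $d\le2J_n\le2K_n\le2D_n$, so only the oracle lower bound will be needed. Outside this case, fix a small constant $c_0\le1/6$ and put
\[
 b_0=c_0J_n^{-\alpha}\,\ind(J_n<n),\qquad w_0=4c_0\rho .
\]
Every dependent error process used below is an i.i.d.\ sequence plus an independent perturbation
\begin{equation}
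 \nu_t=\sqrt{b}\,(\xi_t-\xi_{t-1})+\sqrt{w_0}\,\xi_t',\qquad 0\le b\le b_0 .
 \label{eq:perturbation}
\end{equation}
Here $\xi_t,\xi'_t$ are independent standard Gaussian vectors in a finite-dimensional subspace with projection $\Pi$. For such a process, $\Gamma=\Omega+2b\Pi$ and $\Omega\succeq w_0\Pi$. If $b>0$, then $\kappa\ge2$ and $J_n^{-\alpha}\le\kappa\rho$, so $1+2b/w_0\le1+\kappa/2\le\kappa$. Hence Assumption~\ref{ass:kappa} always holds.

Let $\mathsf T$ be the $n\times n$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. Its eigenvalues are $t_k=4\sin^2\{\pi k/(2n+2)\}\ge(k/n)^2$. An index $k>K_n$ exists only if $J_n<n$, and then \eqref{eq:relations} gives
\begin{equation}
 b_0t_k\ge c_0K_n^{-\alpha}(k/K_n)^2 .
 \label{eq:tk}
\end{equation}

\begin{lemma}[Masking of the low frequencies]
\label{lem:mask}
Let $p=2\lceil K_n\rceil+1$ and $\sigma^2=c_0p^{-\alpha}$. Let $Z$ be an $n\times p$ matrix of independent $N(0,\sigma^2)$ variables, and put $M=ZZ^\top/p+b_0\mathsf T+w_0I$. Then
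\[
 \E M^{-1}\preceq CK_n^\alpha I,\qquad \E\tr M^{-1}\le CK_n^{\alpha+1}.
\]
\end{lemma}

\begin{lemma}[Gaussian cross moments]
\label{lem:moments}
For $0\le c<1$, let $l_{\beta,c}$ be the density of $N(\beta,1-c)$ with respect to $N(0,1)$. Let $(y,y')$ and $(x,x')$ be independent standard Gaussian pairs with correlations $r$ and $s$. Then
\begin{align}
 \E\,l_{\beta,c}(y)l_{\beta,c}(y')
 &=(1-r^2c^2)^{-1/2}\exp\{r\beta^2/(1+rc)\},\label{eq:mom1}\\
 \E\,l_{\beta+\sqrt cx,c}(y)l_{\beta+\sqrt cx',c}(y')
 &=(1-rsc)^{-1}\exp\{r\beta^2/(1-rsc)\}.\label{eq:mom2}
\end{align}
\end{lemma}

\section{Proofs of the auxiliary results}
\label{app:auxproofs}

\subsection{Proof of Lemma~\ref{lem:filters}}

The sequence $(1-|t|/L)_+$ has sum $L$ and squared norm in $[2L/3,L]$. This gives the bounds on $s_L$, as well as
\[
 \norm{\nabla\phi_L}^2\le3L^{-2},\qquad \norm{\psi_L}^2\le6,\qquad
 \norm{\nabla\psi_L}^2\le2L^{-2}.
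\]
For any filters, $\E\{e(f)\otimes e(f')\}=\sum_{|u|\le m}\cC_u\sum_tf_{t+u}f'_t$. Since $\psi_L=1/s_L$ within distance $m$ of the support of $\phi_L$, the cross-covariance of this pair is $\Omega$. Taking $f'=f$ gives
\[
 \Cov e(f)=\norm f^2\Omega-\frac12\sum_{|u|\le m}\norm{f(\cdot+u)-f}^2\cC_u .
\]
We have $|\cC_u[x]|\le\Gamma[x]$ and $\norm{f(\cdot+u)-f}\le|u|\norm{\nabla f}$. The last term therefore lies between $\pm m^3\norm{\nabla f}^2\Gamma$, which proves the covariance bounds. The same estimate gives $\sum_{u\ne0}|\varpi_k(u)|\le(k/N)^2/3$, and hence \eqref{eq:Delta}. The isolated point of $f_k$ is at distance $m+1$ from the support of $\phi_{L(k)}$, so it adds $(k/N)^2\Gamma$ to the covariance. The remaining claims follow from \eqref{eq:Delta}, $\Omega\preceq(2m+1)\Gamma$ and $\Cov e(f)\preceq(\sum_t|f_t|)^2\Gamma$.

\subsection{Proof of Lemma~\ref{lem:KL}}

The trace is at most $\sum_j\min(1,Cj^{-\alpha}/t)\lesssim k$. \citet{KL17} proved the following bound for the sample covariance $\widehat S$ of $H$ independent $N(0,S)$ vectors in a separable Hilbert space. For $x\ge1$, with probability at least $1-\exp(-x)$,
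\[
 \norm{\widehat S-S}_{\op}\le C\norm S_{\op}(y^{1/2}\vee y),\qquad
 y=\frac{\tr S/\norm S_{\op}+x}{H},
\]
where $C$ is universal. Apply this to the vectors multiplied by $(\Sigma+t)^{-1/2}$, for which $\norm S_{\op}\le1$ and $\tr S\lesssim k$.

\subsection{Proof of Lemma~\ref{lem:cross}}

Inequality \eqref{eq:bilinear} follows from Wick's formula. For \eqref{eq:S4}, let $(U'_b,V'_b)$ be an independent copy of the sample. Put $U_b^\pm=(U_b\pm U_b')/\sqrt2$ and define $V_b^\pm$ likewise. Then
\[
 U_b\otimes V_b-U_b'\otimes V_b'=U_b^+\otimes V_b^-+U_b^-\otimes V_b^+,
\]
and the plus and minus samples are independent copies of the original one. By Jensen's inequality and the triangle inequality,
\[
 \E\norm{A\Xi B}_4^4\le16H^{-4}\,\E\norm{\mathsf U\mathsf V^*}_4^4 .
\]
Here $\mathsf U,\mathsf V:\R^H\to\cH$ are independent and have independent Gaussian columns, with covariances $S_1\preceq ASA^*$ and $S_2\preceq B^*SB$. Put $\Theta=\mathsf V^*\mathsf V$. Wick's formula gives
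\begin{align*}
 \E(\norm{\mathsf U\mathsf V^*}_4^4\mid\mathsf V)
 &=(\tr\Theta)^2\tr S_1^2+\tr(\Theta^2)\{(\tr S_1)^2+\tr S_1^2\},\\
 \E(\tr\Theta)^2&=H^2(\tr S_2)^2+2H\tr S_2^2\le3H^2\beta_2^2D^2,\\
 \E\tr(\Theta^2)&=H(H+1)\tr S_2^2+H(\tr S_2)^2\le\beta_2^2(2H^2D+HD^2).
\end{align*}
Since $\tr S_1^2\le\beta_1^2r$ and $\tr S_1\le\beta_1r$, the total is at most
$\beta_1^2\beta_2^2(3H^2rD^2+4H^2r^2D+2Hr^2D^2)$. The condition $r\le H\wedge D$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:stein}}

Write $H=H_D$ and $\widehat\Sigma_D=H^{-1}\sum_bZ_b\otimes Z_b$. The claim is trivial if $\Sigma_D[x]=0$, so assume $\Sigma_D[x]=1$. Put $y=\Sigma_Dx$ and $\xi_b=\ip x{Z_b}$. Then $y\otimes y\preceq\Sigma_D$, the vector $\xi\in\R^H$ is standard normal, and $\xi$ is independent of the residuals $Z_b-\xi_by$. Condition on these residuals.

Let $\mathsf Z:\cH\to\R^H$ have rows $Z_b$, and put $F(\xi)=\mathsf Z\hR\theta$. Then $\ip\xi F=H\ip x{\widehat\Sigma_D\hR\theta}$. Differentiating the inverse gives the Jacobian
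\[
 F'=\ip y{\hR\theta}\,(I-\mathsf Z\hR\mathsf Z^*/H)-(\mathsf Z\hR y)F^\top/H .
\]
The matrix $I-\mathsf Z\hR\mathsf Z^*/H$ lies between $0$ and $I$ and has trace $H\hc$. Put
\[
 \chi=\norm{(\Sigma_D+\rho_D)^{1/2}\hR(\Sigma_D+\rho_D)^{1/2}}_{\op},\qquad
 w=(\Sigma_D+\rho_D)^{-1}[\theta].
\]
We have $\hR[y]\le\chi$, $\hR[\theta]\le\chi w$ and $\norm{\mathsf Z\hR z}^2\le H\hR[z]$ for all $z$. Hence
\[
 \norm F^2\le H\chi w,\qquad \norm{F'}_{\HS}\le2\sqrt H\chi\sqrt w,\qquad
 |\tr F'-H\hc\ip x{\Sigma_D\hR\theta}|\le\chi\sqrt w .
\]
For a bounded smooth map with bounded derivative, the second-order Stein formula \citep{BZ21} states that
\[
 \E(\ip\xi F-\tr F')^2=\E\norm F^2+\E\tr\{(F')^2\}.
\]
The expectation in the lemma is therefore at most $CH^{-1}w\,\E(1+\chi^2)$. Deterministically, $\chi\le1+\norm{\Sigma_D}_{\op}/\rho_D\lesssim D^\alpha$. By Lemma~\ref{lem:KL}, $\chi\le2$ outside an event of probability $\exp(-cH)$. Thus $\E\chi^2\lesssim1$.

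\subsection{Proof of Lemma~\ref{lem:groups}}

Clearly $\norm P_{\op}\le1$, and \eqref{eq:good} gives $P\Sigma_KP\preceq3\rho_K\Id$. By \eqref{eq:Delta} and \eqref{eq:relations}, it follows that $\norm{P\Gamma P}_{\op}\lesssim J^{-\alpha}$. This is the case $g=0$ of
\begin{equation}
 \norm{A_g\Gamma A_g^*}_{\op}\lesssim4^{-g}J^{-\alpha}=r_g^{-\alpha},\qquad 0\le g\le G .
 \label{eq:groupvar}
\end{equation}
For $g\ge1$, \eqref{eq:groupvar} follows from $\Gamma\preceq3\widehat\Gamma+2t_0$ and the definition of $\Pi_g$. Moreover, \eqref{eq:Delta} and \eqref{eq:relations} give
\[
 \Delta_{k_g}\preceq C\rho_Kr_g^\alpha\Gamma,\qquad \Delta_D\preceq C\rho_Kr_G^\alpha\Gamma .
\]
Both operator-norm bounds follow. We also obtain
$\lambda_j(A_G\Delta_DA_G^*)\lesssim\rho_K\min\{1,(r_G/j)^\alpha\}$, and summation gives the trace bound.

For $g<G$, the eigenvalues of $P\widehat\Gamma P$ on the range of $\Pi_g$ exceed $r_g^{-\alpha}/4\ge2t_0$. On the other hand, $\lambda_j(P\widehat\Gamma P)\le\lambda_j(\widehat\Gamma)\le2j^{-\alpha}+t_0$. Hence $\operatorname{rank}\Pi_g\lesssim r_g$. Finally,
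\[
 \norm{P^{-1}a}^2\le2\rho_K^{-1}(\Sigma_K+\rho_K)[a]\le2(1+\tfrac43+1).
\]

\subsection{Proof of Lemma~\ref{lem:mask}}

The law of $Z$ is invariant under orthogonal transformations of $\R^n$, so we may take $\mathsf T$ to be diagonal. Changing the signs of rows of $Z$ then shows that $\E M^{-1}$ is diagonal. Put $k_*=\lceil K_n\rceil\le n$. For $k>k_*$, \eqref{eq:tk} gives
\[
 (M^{-1})_{kk}\le(b_0t_k)^{-1}\lesssim K_n^\alpha(K_n/k)^2,
 \qquad \sum_{k>k_*}(b_0t_k)^{-1}\lesssim K_n^{\alpha+1}.
\]
Now let $k\le k_*$. By the Cauchy--Schwarz inequality, $(M^{-1})_{kk}\le\norm w^2+\norm y^2$ whenever $p^{-1/2}Zw+(b_0\mathsf T)^{1/2}y$ equals the $k$th unit vector. Set $y_1=\cdots=y_{k_*}=0$, and let $w$ be the minimum-norm solution of the first $k_*$ equations. The mean of the inverse Wishart distribution gives
\[
 \E\norm w^2=\frac{p}{\sigma^2(p-k_*-1)}\le\frac3{\sigma^2}\lesssim K_n^\alpha .
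\]
The other equations determine $y_j$ for $j>k_*$. The rows of $Z$ that occur in them are independent of $w$, so
\[
 \E\norm y^2=\frac{\sigma^2}p\,\E\norm w^2\sum_{j>k_*}(b_0t_j)^{-1}\lesssim K_n^\alpha .
\]
Both assertions follow.

\subsection{Proof of Lemma~\ref{lem:moments}}

For $z\sim N(0,1+r)$, completing the square gives
$\E l_{\beta,c}(z)=(1+rc)^{-1/2}\exp[r\beta^2/\{2(1+rc)\}]$. In the coordinates $(y\pm y')/\sqrt2$, both the product of the densities and the law of $(y,y')$ factorize. Therefore
\[
 \E\,l_{\beta,c}(y)l_{\beta',c}(y')
 =(1-r^2c^2)^{-1/2}
 \exp\Big\{\frac{r(\beta+\beta')^2}{4(1+rc)}-\frac{r(\beta-\beta')^2}{4(1-rc)}\Big\}.
\]
Taking $\beta'=\beta$ gives \eqref{eq:mom1}. For \eqref{eq:mom2}, substitute the two random means. Their sum and difference are independent, with laws $N\{2\beta,2c(1+s)\}$ and $N\{0,2c(1-s)\}$. Apply to each the identity $\E\exp(hz^2)=(1-2hv)^{-1/2}\exp\{hz_0^2/(1-2hv)\}$ for $z\sim N(z_0,v)$. The two values of $1-2hv$ are $(1-rsc)/(1\pm rc)>0$.

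\section{Proofs of the upper bounds}
\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:weight}}

Put $\Xi_g=\widehat\Omega_g-\Omega$ for $g<G$ and $\Xi_G=\widehat\Delta-\Delta_D$. These errors are independent of the first three stretches. Let $\E'$ denote conditional expectation given those stretches. By Lemma~\ref{lem:filters}, Lemma~\ref{lem:cross} applies to $\Xi_g$ with $H\ge k_g$ and with
\[
 S=S_g:=C\Sigma_{k_g}\quad(g<G),\qquad S=S_G:=C\Delta_D .
\]
In every case $S_g\preceq C\Sigma_D$. On $\cE_1$, Lemma~\ref{lem:groups} gives
\begin{equation}
 \norm{A_gS_gA_g^*}_{\op}\lesssim\rho_K,\qquad
 \tr(A_gS_gA_g^*)\lesssim\rho_Kr_g,\qquad 0\le g\le G .
 \label{eq:ASA}
\end{equation}

\emph{Noise level.} Work on $\cE_1\cap\cE_2$. By \eqref{eq:good} and Lemma~\ref{lem:KL},
\begin{equation}
 \norm{\Sigma_D^{1/2}\hR\Sigma_D^{1/2}}_{\op}\le3,\qquad \tr(\Sigma_D\hR)\lesssim D .
 \label{eq:whiten}
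\end{equation}
Since $\Sigma_K\preceq2\Sigma_D$, the term $\rho_D\hR$ contributes at most $C\rho_D\sqrt D$ to the norm in \eqref{eq:weight}. The other terms contribute at most $\sum_g\norm{\cL_g\Sigma_K^{1/2}}_4^2$.

For $g<G$, we have $\E'\cL_g=A_g(\Id-\hc\,\Omega\hR)$. This operator has rank at most $Cr_g$, and
\[
 \norm{(\E'\cL_g)\Sigma_K^{1/2}}_{\op}
 \le\norm{P\Sigma_K^{1/2}}_{\op}+\norm{P\Omega^{1/2}}_{\op}\norm{\Omega^{1/2}\hR\Sigma_K^{1/2}}_{\op}
 \lesssim\rho_K^{1/2}.
\]
For $g=G$, we have
$\norm{(\E'\cL_G)\Sigma_K^{1/2}}_4\le\norm{A_G\Delta_D^{1/2}}_4\norm{\Delta_D^{1/2}\hR\Sigma_K^{1/2}}_{\op}$.
In both cases $\norm{(\E'\cL_g)\Sigma_K^{1/2}}_4^2\lesssim\rho_K\sqrt{r_g}$.

The remainder $(\cL_g-\E'\cL_g)\Sigma_K^{1/2}$ equals $A_g\Xi_gB$ times a scalar in $[-1,1]$, where $B=\hR\Sigma_K^{1/2}$. By \eqref{eq:whiten}, $\norm{B^*S_gB}_{\op}\lesssim1$ and $\tr(B^*S_gB)\lesssim D$. Hence \eqref{eq:S4}, \eqref{eq:ASA} and \eqref{eq:rk} give $\E'\norm{A_g\Xi_gB}_4^2\lesssim\rho_K\sqrt{r_g}\,D/k_g$. Since $k_g\le D$ and $\alpha>1$,
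\begin{equation}
 \E'\sum_{g=0}^G\norm{\cL_g\Sigma_K^{1/2}}_4^2
 \lesssim\frac{\rho_K\sqrt J\,D}{K}\sum_{g\ge0}2^{-g(1-1/\alpha)}
 \lesssim\rho_D\sqrt D .
 \label{eq:noise}
\end{equation}
The last step uses the final identity in \eqref{eq:relations}.

\emph{Signal retention.} Put $h=P^{-1}a$, $a_g=A_g^*h$ and $v=\hR\theta$. Then $a=\sum_ga_g$. On $\cE_1$, Lemma~\ref{lem:groups} gives
\[
 \norm h\lesssim1,\qquad \norm{a_G}\lesssim1,\qquad
 S_g[a_g]\lesssim\rho_K,\qquad \Sigma_D[a_G]\lesssim\rho_K .
\]
On $\cE_2$, we have $(\Sigma_D+\rho_D)[v]\le3\hR[\theta]$. For $g<G$, the definition of $\cL_g$ gives
\[
 \ip{a_g}\theta=\ip h{\cL_g\theta}+\hc\ip{a_g}{\Omega v}+\hc\ip{a_g}{\Xi_gv}.
\]
For $g=G$, use $\theta=(\widehat\Sigma_D+\rho_D)v$ and $\Sigma_D=\Omega+\widehat\Delta-\Xi_G$ to obtain
\[
 \ip{a_G}\theta=\hc\ip h{\cL_G\theta}+\hc\ip{a_G}{\Omega v}-\hc\ip{a_G}{\Xi_Gv}
 +\rho_D\ip{a_G}v+\ip{a_G}{(\widehat\Sigma_D-\hc\,\Sigma_D)v}.
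\]
The terms $\hc\ip{a_g}{\Omega v}$ may be individually too large, but their sum $\hc\ip a{\Omega v}$ is controlled by $\Omega[a]\le\rho_D$. The vectors $\cL_g\theta$ are mutually orthogonal. Adding the identities therefore gives
\begin{align}
 |\ip a\theta|\le{}&\norm h\,Q[\theta]^{1/2}+|\ip a{\Omega v}|+\rho_D|\ip{a_G}v|\notag\\
 &+\sum_{g=0}^G|\ip{a_g}{\Xi_gv}|+|\ip{a_G}{(\widehat\Sigma_D-\hc\,\Sigma_D)v}| .
 \label{eq:signal}
\end{align}
We compare the last four terms with $(\rho_D\hR[\theta])^{1/2}\le Q[\theta]^{1/2}$. On $\cE_1\cap\cE_2$, the second and third terms are at most $C(\rho_D\hR[\theta])^{1/2}$ by the Cauchy--Schwarz inequality. By \eqref{eq:relations}, $\rho_K/K\le\rho_D$. Thus \eqref{eq:bilinear} gives, on the same event,
\begin{equation}
 \E'\sum_g|\ip{a_g}{\Xi_gv}|\lesssim\sum_g(\rho_K\hR[\theta]/k_g)^{1/2}
 \lesssim(\rho_D\hR[\theta])^{1/2}.
 \label{eq:err1}
\end{equation}
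For the last term, condition on the first two stretches only. On $\cE_1$, Lemma~\ref{lem:stein} bounds its conditional second moment by
\begin{equation}
 C(\rho_K/D)(\Sigma_D+\rho_D)^{-1}[\theta]\le C\rho_D(\Sigma_D+\rho_D)^{-1}[\theta].
 \label{eq:err2}
\end{equation}
On $\cE_2$, the right side is at most $C\rho_D\hR[\theta]$.

Apply Markov's inequality to \eqref{eq:noise}, \eqref{eq:err1} and \eqref{eq:err2}, each with failure probability $\eta/12$. Together with \eqref{eq:signal} and $\Pp(\cE_1\cap\cE_2)\ge1-\eta/4$, this proves \eqref{eq:weight}.

\subsection{Upper bounds in Theorems~\ref{thm:minimax} and~\ref{thm:single}}
\label{app:power}

The function $N(J,D)=J(D/J)^{1/\zeta}$ is homogeneous of degree one, decreasing in $J$ and increasing in $D$. It satisfies $N(J_n,d\wedge D_n)\le n$. Choose
\[
 J=1\vee cJ_n,\qquad D=1\vee c(d\wedge D_n).
\]
Then $N\le1\vee cn$, so $(J,D)$ is feasible for small $c$ and $n\ge n_0$. The size is controlled by \eqref{eq:level}.

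Let $a$ attain the maximum in \eqref{eq:energy}, normalized by $\Omega[a]+\rho\norm a^2=\rho$. Then $\ip a\delta^2=\rho\fq_\rho(\delta)$ and $\Gamma[a]\le1\wedge\kappa\rho\le J^{-\alpha}$. Since $\rho\le\rho_D$, condition \eqref{eq:admissible} holds.

The $Y_r$ are independent of $Q$ and are independent $N(\theta,S)$ vectors. By Lemma~\ref{lem:filters}, $\theta=s_{L_0}\delta/\sqrt2$ and $S\preceq C\Sigma_K$. On the event \eqref{eq:weight},
\[
 Q[\theta]\gtrsim n\rho\fq_\rho(\delta),\qquad
 \omega:=\norm{S^{1/2}QS^{1/2}}_{\HS}\lesssim D^{1/2-\alpha}.
\]
Given $Q$, the variable $\ip{Y_1}{QY_2}$ has mean $Q[\theta]$ and variance $2S[Q\theta]+\omega^2\le2\omega Q[\theta]+\omega^2$. Chebyshev's inequality yields
\[
 \Pp(T_n\le Q[\theta]/2\mid Q)\le R\Big(\frac{8\omega}{Q[\theta]}+\frac{4\omega^2}{Q[\theta]^2}\Big).
\]
Suppose $n\rho\fq_\rho(\delta)\ge C(d\wedge D_n)^{1/2-\alpha}$ with $C$ large. Then the right side is at most $\eta/2$, and $Q[\theta]\ge8\rho_D$. The power is therefore at least $1-\eta$.

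For Theorem~\ref{thm:single}, take $J=1\vee cJ_n$, $K=1\vee c(d\wedge K_n)$ and $N=J(K/J)^{(\alpha+2)/2}\le1\vee cn$. Use the weight $P^2=\rho_K(\widehat\Sigma_K+\rho_K)^{-1}$ and the threshold zero. On $\cE_1$, Lemmas~\ref{lem:groups} and~\ref{lem:KL} give
\[
 \ip a\theta^2\le\norm{P^{-1}a}^2P^2[\theta]\lesssim P^2[\theta],\qquad
 \norm{\Sigma_K^{1/2}P^2\Sigma_K^{1/2}}_{\HS}\lesssim\rho_K\sqrt K .
\]
The preceding argument now applies with $K$ in place of $D$.

\subsection{Proof of Theorem~\ref{thm:estimation}(a)}

Take $N=cn$ and $k=d(n/n_{\rm est})^{1/2}$, and use the estimator $\{\widehat C(f_k,f_k;k)+\rho\}^{-1}$. Since $\Gamma\preceq\kappa_\rho(\Omega+\rho)$, inequality \eqref{eq:Delta} gives
$0\preceq\Delta_k\preceq C(n_{\rm est}/n)(\Omega+\rho)$. Since $k/d\to\infty$, Lemma~\ref{lem:KL}, applied with $t=\rho$ and with $d$ in place of $k$, shows that the relative sampling error tends to zero in probability.

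\subsection{Proof of Theorem~\ref{thm:adaptive}}

The upper-bound proofs remain valid for any $R\ge\log_2(1/\eta)$. They involve $m$ and $R$ only through the lengths of the windows, the bounds in Lemma~\ref{lem:filters} and the final union bound. Hence $C_0$, the constants $C$ and the reciprocals of the constants $c$ are bounded by a fixed polynomial in $m$ and $R$, uniformly for $\alpha\in[\alpha_0,\alpha_1]$. We apply those proofs with $\eta/2$ in place of $\eta$.

Take $m=\lceil\log^2n\rceil$. Run the test \eqref{eq:test} for every $\alpha'$ in a grid of $[\alpha_0,\alpha_1]$ that contains $\alpha_0$ and has mesh at most $1/\log n$, and for all feasible powers of two $J\le D$. There are $\mathcal N=O(\log^3n)$ tests. Use $R=\lceil\log_2(2\mathcal N/\eta)\rceil$ in each of them, and reject if any of them rejects.

Let $e'_t=\sum_{u\le m}\Theta_u\varepsilon_{t-u}$, and mark quantities derived from $e'$ by a prime. This process is $m$-dependent, and $\Gamma'\preceq\Gamma$. For every fixed $x$ and large $n$, we have $\norm{\Omega-\Omega'}_{\op}\le n^{-x}$. With probability tending to one, we also have
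\[
 \max_{t\le n}\norm{e_t-e'_t}\le n^{-x},\qquad \max_{t\le n}\norm{e_t}\le n .
\]
For each test, retain $P$ and the $\Pi_g$ as computed from the observed data. Replace $e$ by $e'$ in the last three stretches and in the $Y_r$, and call the results $Q'$ and $T_n'$. The substituted errors are independent of the first two stretches, because every draw ends with $m$ unused indices. Lemma~\ref{lem:KL} gives the constants $1/2$ and $3/2$, whereas \eqref{eq:good} needs only $1/3$ and $2$, and all ridges are at least $n^{-\alpha_1}/2$. The observed $\widehat\Gamma$ and $\widehat\Sigma_K$ therefore satisfy \eqref{eq:good} relative to $\Gamma'$ and $\Sigma_K'$, with an additional failure probability $o(1)$. These are the only properties of the first two stretches that we have used. Hence \eqref{eq:level}, Theorem~\ref{thm:weight} and Appendix~\ref{app:power} apply to $Q'$ and $T_n'$.

We have $\norm{A_g}_{\op}\le1$ and $\norm{\hR}_{\op}\le n^{\alpha_1}$, and all sample covariances have rank at most $n$. The resolvent identity thus gives, for every fixed $x$ and with probability tending to one,
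\begin{equation}
 |T_n-T'_n|\le n^{-x}(1+\norm\theta^2)\quad\text{for all $\mathcal N$ tests}.
 \label{eq:couple}
\end{equation}
Under $H_0$ and \eqref{eq:couple}, a rejection implies that some $T_n'$ is positive. The size is therefore at most $\mathcal N2^{-R}+o(1)\le\eta$.

Under the alternative, let $\alpha'$ be the largest grid point not exceeding $\alpha$. Then Assumption~\ref{ass:dep} holds for $e'$ with exponent $\alpha'$. Passing from $\alpha$ to $\alpha'$ changes $J_n$, $d\wedge D_n$ and the boundary by bounded factors. Choose $J,D$ as in Appendix~\ref{app:power}, with a smaller $c$ if necessary, and round them down to powers of two. For the vector $a$ used there, $\Omega'[a]\le\rho+n^{-\alpha_1}\le2\rho_D$. So $a/2$ satisfies \eqref{eq:admissible} for $e'$. With probability at least $1-\eta/2-o(1)$, we obtain
\[
 T_n'>Q'[\theta]/2,\qquad Q'[\theta]\ge8\rho_D,\qquad
 Q'[\theta]\ge\rho_D\hR'[\theta]\ge n^{-\alpha_1-1}\norm\theta^2 .
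\]
By \eqref{eq:couple}, $T_n\ge Q'[\theta]/4>\rho_D$, and the test rejects.

\section{Proofs of the lower bounds}
\label{app:lower}

We take $\mu=0$, fix any admissible $\tau$, and embed Euclidean spaces isometrically in $\cH$. It suffices to construct null and alternative mixtures at total variation distance less than $1-2\eta$. If $\mathsf L$ is their likelihood ratio, this distance is at most $(\E_0\mathsf L^2-1)^{1/2}$.

Suppose $v,v'$ are independent and uniform on $\{\pm k^{-1/2}\}^k$, or on the unit sphere of $\R^k$. Then $U=\sqrt k\ip v{v'}$ is sub-Gaussian:
\begin{equation}
 \E\exp(yU)\le\exp(y^2/2),\qquad \E\exp(yU^2)\le(1-2y)^{-1/2}\quad(0\le y<1/2).
 \label{eq:subg}
\end{equation}
The first inequality holds for all real $y$. Below, $x>0$ is a small constant depending on $\eta$, and $C_1$ is a large constant depending on $x$.

\subsection{The oracle bound}
\label{app:oracle}

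Let $k=\lceil d\rceil$, and let the errors be i.i.d.\ $N(0,k^{-\alpha}I_k)$. Take $\delta=tv$, where $v$ is uniform on $\{\pm k^{-1/2}\}^k$ and $nt^2=xk^{1/2-\alpha}$. By \eqref{eq:subg},
\[
 \E_0\mathsf L^2=\E\exp\{(n-\tau)t^2k^\alpha\ip v{v'}\}\le\exp(x^2/2).
\]
Since $\fq_\rho(\delta)\ge t^2/(2\rho)$, we obtain $\mathfrak s^{(1)}_n\ge\mathfrak s_n\gtrsim\sqrt d$. This settles the exceptional case of Appendix~\ref{app:tools}, which we exclude from now on.

\subsection{Lower bound in Theorem~\ref{thm:minimax}}

It remains to prove that $\rho\,\mathfrak s_n\gtrsim D_n^{1/2-\alpha}$. The least favorable errors have three blocks. The first is regressed on the other two, and the jump lies along the regression vector of the third. Over-differenced noise hides this vector at high frequencies, and the unknown regression on the second block hides it at low frequencies. Neither of these two effects contributes to the long-run variance in the direction that reveals the jump.

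\emph{Construction.} Let $p$ and $\sigma^2$ be as in Lemma~\ref{lem:mask}, and put
\[
 J=\lceil J_n\rceil,\qquad D=\lceil C_1D_n\rceil,\qquad \upsilon=c_0D^{-\alpha},\qquad nt^2=x\upsilon\sqrt D .
\]
For $C_1\ge5$, we have $J\le p\le D$. Let $z_i\sim N(0,\sigma^2I_p)$, $y_i\sim N(0,\upsilon I_D)$ and $\xi''_i\sim N(0,\upsilon I_J)$ be independent i.i.d.\ sequences. Let $\nu_i$ be the perturbation \eqref{eq:perturbation} in $\R^J$ with $b=b_0$. The errors are $e_i=(x_i,z_i,y_i)$, where
\begin{align*}
 &\text{under }H_0:& x_i&=Wz_i+\xi_i''+\nu_i,& \delta&=0,\\
 &\text{under }H_1:& x_i&=Wz_i+u\ip v{y_i}+(I-uu^\top)\xi_i''+\nu_i,& \delta&=(0,0,tv).
\end{align*}
The parameters are drawn independently. The $J\times p$ matrix $W$ has independent $N(0,1/p)$ entries, $u$ is uniform on $\{\pm J^{-1/2}\}^J$, and $v$ is uniform on $\{\pm D^{-1/2}\}^D$.

By Gaussian concentration, $\Pp(\norm W_{\op}>3)\le\exp(-p/2)$, and $p\ge n^{2/(\alpha+2)}$. Conditioning on $\norm W_{\op}\le3$ therefore changes both mixtures by $o(1)$ in total variation. On this event, $\Gamma$ is at most three times its block-diagonal part. Since $\rho\le J_n^{-\alpha}$, the three blocks have norms at most $Cc_0J^{-\alpha}$, $c_0p^{-\alpha}$ and $c_0D^{-\alpha}$. Hence, for small $c_0$, Assumption~\ref{ass:dep} holds and $\tr\Gamma\le1$. Assumption~\ref{ass:kappa} was verified after \eqref{eq:perturbation}.

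Under $H_1$, the vector $a=(u,-W^\top u,-v)$ satisfies $\ip a{e_i}=\ip u{\nu_i}$. Thus $\Omega[a]=w_0\le\rho$ and $\norm a^2\le11$. By \eqref{eq:energy},
\[
 n\rho\fq_\rho(\delta)\ge nt^2/12\gtrsim D_n^{1/2-\alpha}.
\]

\emph{Likelihood ratio.} Let $X,Z,Y$ be the three observed data matrices, each with $n$ rows. The law of $Z$ is the same under both hypotheses. Condition on $Z$ and integrate out the unconditioned $W$. Let $M$ be the matrix of Lemma~\ref{lem:mask}, with eigenvalues $m_k$. Under $H_0$, and under $H_1$ for every $(u,v)$, the columns of $X$ are then independent $N(0,M+\upsilon I)$ vectors. Put
\[
 \widetilde X=(M+\upsilon I)^{-1/2}X,\qquad \widetilde Y=\upsilon^{-1/2}Y,\qquad
 \beta=\upsilon^{-1/2}t\,\{\ind(i>\tau)\}_{i\le n},
\]
and express all three in an eigenbasis of $M$. Note that $\norm\beta^2\le x\sqrt D$.

Under $H_0$, all entries of $\widetilde X$ and $\widetilde Y$ are independent standard normal variables. Under $H_1$, the only difference is that, given $\widetilde X$, the coordinates $(\widetilde Yv)_k$ are independent with laws
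\[
 N\{\beta_k+\sqrt{c_k}\,(\widetilde Xu)_k,\;1-c_k\},\qquad c_k=\frac{\upsilon}{m_k+\upsilon},\qquad 1\le k\le n .
\]
Let $r=\ip v{v'}$ and $s=\ip u{u'}$ for two independent copies of $(u,v)$. By \eqref{eq:mom2},
\begin{equation}
 \E_0(\mathsf L^2\mid Z)=\E_{r,s}\prod_{k=1}^n(1-rsc_k)^{-1}\exp\Big(\frac{r\beta_k^2}{1-rsc_k}\Big).
 \label{eq:second}
\end{equation}

\emph{Second moment.} Lemma~\ref{lem:mask} and the identity $K_n^{\alpha+1}=J_n^{1/2}D_n^{\alpha+1/2}$ give
\[
 \E(\upsilon\tr M^{-1})\lesssim C_1^{-\alpha-1/2}\sqrt{JD},\qquad
 \E(\upsilon M^{-1}[\beta])\lesssim\norm\beta^2,
\]
with constants that do not depend on $C_1$. For large $C_1$ and $n$, Markov's inequality shows that, with probability at least $1-x$,
\[
 \sum_kc_k\le\upsilon\tr M^{-1}\le x\sqrt{JD},\qquad \upsilon M^{-1}[\beta]\le xD .
\]
Fix such a $Z$, and put $U=\sqrt Dr$ and $V=\sqrt Js$. If $|r|\le1/2$, the product in \eqref{eq:second} is at most
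\[
 \exp(2x|UV|+2x|U|)\le\exp\{x(2U^2+V^2+1)\}.
\]
For all $r$ and $s$, we have $(1-rsc_k)^{-1}\le1+\upsilon/m_k$. The product is therefore always at most
\[
 \exp(\upsilon\tr M^{-1}+\norm\beta^2+\upsilon M^{-1}[\beta])\le\exp(3xD).
\]
By \eqref{eq:subg}, $\Pp(|r|>1/2)\le2\exp(-D/8)$, and
\[
 \E_0(\mathsf L^2\mid Z)\le\frac{\exp(x)}{\{(1-4x)(1-2x)\}^{1/2}}+2\exp(3xD-D/8).
\]
This is arbitrarily close to one when $x$ is small and $n$ is large. The excluded values of $Z$ add at most $x$ to the total variation distance. The proof is complete.

\subsection{Proof of Corollary~\ref{cor:critical}}
\label{app:cor}

Put $J_0=1\vee(\kappa\rho)^{-1/\alpha}$. Then $d/J_0=\kappa_\rho^{1/\alpha}$ and $n_{\rm test}=J_0(d/J_0)^{1/\zeta}$. If $n\ge J_0$, then $D_n/d=(n/n_{\rm test})^\zeta$. If $n<J_0$, then $D_n=n$ and
\[
 n/n_{\rm test}\le D_n/d\le(n/n_{\rm test})^\zeta .
\]
The corollary now follows from \eqref{eq:boundary}. The same relations hold with $(K_n,n_{\rm est},2/(\alpha+2))$ in place of $(D_n,n_{\rm test},\zeta)$. They yield the last sentence of Theorem~\ref{thm:single}.

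\subsection{Lower bound in Theorem~\ref{thm:single}}

Let the test use $H$ draws of a filter $f$ supported on $\ell$ consecutive indices, normalized by $\norm f=1$. Then $H\ell\le n$. Since $|f_t|\le\sqrt\ell\norm{\nabla f}$, we have $\norm{\nabla f}\ge1/\ell\ge H/n$.

Put $p=\lceil C_1K_n\rceil$ and $\sigma^2=c_0p^{-\alpha}$. If $\rho>p^{-\alpha}/8$, then $d\lesssim K_n$, and Appendix~\ref{app:oracle} suffices. Otherwise $w_0\le\sigma^2/2$. Under $H_0$, let $e_i=z_i$ be i.i.d.\ $N(0,\sigma^2I_p)$. Under $H_1$, let $v$ be uniform on the unit sphere of $\R^p$, and take
\[
 e_i=(I-vv^\top)z_i+\nu_iv,\qquad \delta=tv,\qquad nt^2=x\sigma^2\sqrt p,
\]
where $\nu_i$ is the scalar perturbation \eqref{eq:perturbation}. For $b\le b_0$ both assumptions hold, and $n\rho\fq_\rho(\delta)\ge nt^2/2\gtrsim K_n^{1/2-\alpha}$. A draw has variance $w_0+b\norm{\nabla f}^2$ along $v$ and variance $\sigma^2$ in all orthogonal directions.

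If $H\le K_n$, take $b=0$. If $H>K_n$, then $J_n<n$, and we take
\[
 b=\frac{\sigma^2-w_0}{\norm{\nabla f}^2}\le\sigma^2(n/K_n)^2=\sigma^2(K_n/J_n)^\alpha\le b_0 .
\]
In the second case, the draws have exactly their null law. In both cases, each $Y_r$ has variance $w_0+b\norm{\nabla\phi_{L_0}}^2\le\sigma^2(1/2+CK_n^{-2})\le\sigma^2$ along $v$ for large $n$.

Thus, after division by $\sigma$, at most $h=p/C_1+2R$ of the independent vectors seen by the test differ in law from $N(0,I_p)$. They differ only along $v$, where their laws are $N(\beta_j,1-c_j)$, with $0\le c_j<1$ and $\sum_j\beta_j^2\le nt^2/\sigma^2=x\sqrt p$. Put $r=\ip v{v'}$. By \eqref{eq:mom1} and the Cauchy--Schwarz inequality,
\[
 (\E_0\mathsf L^2)^2\le\E(1-r^2)^{-h}\;\E\exp(2x\sqrt p\,|r|).
\]
The density of $r$ is proportional to $(1-r^2)^{(p-3)/2}$. The first factor is therefore the ratio of beta functions $\mathrm B(\frac12,\frac{p-1}2-h)/\mathrm B(\frac12,\frac{p-1}2)$, which tends to $(1-2/C_1)^{-1/2}$ as $p\to\infty$. By \eqref{eq:subg}, the second factor is at most $\exp(x)(1-2x)^{-1/2}$. Both are close to one for small $x$ and large $C_1$.

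\subsection{Proof of Theorem~\ref{thm:estimation}(b)}

By Appendix~\ref{app:cor}, $K_n/d\to0$. In particular, the exceptional case does not occur for large $n$. Choose integers $p$ with $K_n/p\to0$ and $p/d\to0$, and put $\sigma^2=c_0p^{-\alpha}$. Let
\[
 e_i=(\ip w{z_i}+\nu_i,\;z_i),\qquad z_i\sim N(0,\sigma^2I_p),\qquad w\sim N(0,I_p/p),
\]
where $\nu_i$ is the scalar perturbation with $b=b_0$. Both assumptions hold when $\norm w\le3$, an event whose probability tends to one. Denote the long-run covariance by $\Omega_w$.

Put $M_0=b_0\mathsf T+w_0I$ and $M=ZZ^\top/p+M_0$, where $Z$ has rows $z_i$. The posterior law of $w$ is Gaussian with covariance at most $I/p$. Since $\E M^{-1}\succeq(\E M)^{-1}$, its mean $\bar w$ satisfies
\[
 \E\norm{\bar w}^2=\frac1p\,\E\tr(I-M_0M^{-1})
 \le\frac1p\sum_{k=1}^n\frac{\sigma^2}{\sigma^2+b_0t_k}\lesssim\frac{K_n}p\longrightarrow0,
\]
where we used \eqref{eq:tk}. Let $w'$ be a conditionally independent posterior draw. Then $\E|\ip w{\bar w}|\to0$ and $\E\ip w{w'-\bar w}^2\le1/p$. Both $w$ and $w'$ have the prior as marginal law. Hence $\norm w\to1$ and $\norm{w-w'}^2\to2$ in probability.

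If an estimator is $\Lambda$-accurate for both $w$ and $w'$, then $\Omega_{w'}+\rho\preceq\Lambda^2(\Omega_w+\rho)$. Evaluating this inequality at $(1,-w)$ gives
\[
 \sigma^2\norm{w-w'}^2\le\Lambda^2\rho\,(2+\norm w^2).
\]
Since $\rho/\sigma^2\to0$, this event has probability tending to zero. By conditional independence and Jensen's inequality, its probability is at least the square of the prior probability of being $\Lambda$-accurate. The latter therefore tends to zero, and so does the worst-case probability.

\end{document}
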